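# Chain-of-Thought Has No Shortcut Through a Tree: Approximating Branching Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-attention decoder can compute the Strahler number of an $n$-vertex tree by traversing it in $2n-1$ chain-of-thought (CoT) steps. We show that almost the whole traversal is needed even for a crude estimate. Let a unique hard-attention decoder have constantly many layers and heads, arbitrary dimension and precision, and polynomially many padding tokens. Then it needs $n^{1-o(1)}$ steps to distinguish Strahler number $(\log\log n)^{O(1/\varepsilon)}$ from Strahler number $(\log n)^{1-\varepsilon}$, although the largest possible value is $\log n$. The bound is unconditional, and it holds for trees and for Dyck paths supplied with their heights. It is also nearly tight, since factor $O(\log n/\log\log n)$ is achievable on paths without CoT. For soft attention, polylogarithmically many steps cannot determine the Strahler number up to any polynomial, unless $\mathsf{NC}^1$ has constant-depth threshold circuits of quasipolynomial size. Approximation within any factor below $6/5$ is $\mathsf{NC}^1$-hard.

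## 1 Introduction

Chain of thought lets a Transformer of bounded depth carry out a long computation, at the price of one token per step (Merrill and Sabharwal, 2024). Dutta, Chakrabarty and Das (2026) give a concrete example. Their four-layer decoders traverse a tree, or read its Dyck path, and return its Strahler number after linearly many steps. They propose this measure as a witness for the linear-step regime, because computing it is $\mathsf{NC}^1$-complete (Ganardi and Lohrey, 2026).

That evidence concerns the exact value. It leaves room for a decoder that skips the traversal and is still nearly right. The Strahler number also resists the obvious way of amplifying hardness. If the values of disjoint subtrees each change by at most one, so does the value at the root. Substituting a hard tree into its own leaves therefore enlarges the additive gap but not the ratio. Whether branching complexity is a robust witness depends on a different question: *how much can be learned about it without traversing the tree?*

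For hard attention, the answer is that it can be learned up to an exponential, and not much more precisely.

Our main **contributions** are the following.

- Approximation within $(\log n)^{1-\varepsilon}$ takes $n^{1-o(1)}$ hard-attention steps. So does finding $k$ with $k\le \mathsf{st}\le 2^{k^{1/2-\varepsilon}}+O(1)$ (Theorem 2, Corollary 4). The proof rests on a new switching lemma that follows the pruning of a tree.
- With padding and no CoT, a decoder finds $k$ with $k\le\mathsf{st}<(k+1)2^{k+1}$ (Theorem 3). Thus the best ratio is $(\log n)^{1-o(1)}$ for every budget between one step and $n^{0.99}$ steps.
- For threshold circuits, and hence for soft attention, we rule out every polynomial guarantee under a quasipolynomial form of $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Theorem 5). The ordinary form already rules out ratios below $6/5$ (Theorem 6).

**Organization.** Section 2 collects facts about trees, and Section 3 fixes the decoder model. Section 4 states the results with proof sketches, and Section 5 concludes. The Appendix contains the full proofs.

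**Related Works.** Barceló, Kozachinskiy and Steifer (2025) characterize the CoT length of single-layer hard-attention decoders. Amiri et al. (2025) prove linear lower bounds at constant depth for functions that cannot be fixed while leaving a constant fraction of the input free. That criterion does not apply directly to our gap problem, because a prefix of $n^{o(1)}$ symbols can force Strahler number $(\log n)^{1-\varepsilon}$. We know of no earlier hardness result for approximating the Strahler number within a constant factor. Appendix A credits the techniques we build on.

## 2 Branching Complexity and Trees

### 2.1 The Strahler number

Trees are rooted and ordered, and logarithms are binary. A vertex counts as its own ancestor. A leaf has Strahler number $0$. If the largest value among the children of a vertex is $b$, the vertex has value $b+1$ when at least two children attain $b$, and value $b$ otherwise. We write $\mathsf{st}(G)$ for the value at the root of $G$, and $G_v$ for the part of $G$ at and below $v$.

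A *skeleton of depth $k$* is a family of vertices $v_\alpha$, for $\alpha\in\{0,1\}^{\le k}$, in which $v_{\alpha0}$ and $v_{\alpha1}$ lie, from left to right, under different children of $v_\alpha$. It is classical, and immediate by induction, that $\mathsf{st}(G)\ge k$ exactly when $G$ has such a skeleton. Hence $\mathsf{st}$ is monotone under taking subtrees. It is at most the logarithm of the number of leaves, and at most the largest number of branching vertices on a downward path.

**Lemma 1.** *Let $P$ be a subtree of $S$ containing the root, and let $b\ge-1$. If every maximal subtree of $S\setminus P$ has Strahler number at most $b$, then $\mathsf{st}(S)\le\mathsf{st}(P)+b+1$.*

### 2.2 Trees, paths, and towers

We use both input representations of Dutta et al. The *tree representation* has one token per vertex, containing its adjacency row. The *path representation* has one token per step of the depth-first Dyck path, containing the step ($\mathtt U$ or $\mathtt D$) and the height.

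Let $W$ be a fixed $n$-vertex tree and $S$ a subtree containing its root. Form $G(S)$ by making every vertex outside $S$ a leaf child of its lowest ancestor in $S$, keeping the preorder. In the Dyck word of $W$, this replaces each maximal missing subtree with $\nu$ vertices by $(\mathtt{UD})^\nu$.

**Observation 1.** The tree $G(S)$ has $n$ vertices, and $\mathsf{st}(S)\le\mathsf{st}(G(S))\le\mathsf{st}(S)+1$ by Lemma 1. In either representation, each token is determined by which ancestors and children of one fixed vertex of $W$ belong to $S$.

Our two main constructions use the same family of trees. Fix integers $t,\Gamma_0,\dots,\Gamma_{J-1}\ge2$.

- $U_0$ is a root with two leaf children.
- A *fan of scale $j$* is a root with $\Gamma_j$ children, each the root of a copy of $U_j$. These copies are called *blocks*.
- $U_{j+1}$ is obtained from a single vertex by replacing every leaf with a fan of scale $j$, and doing so $t$ times.

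We call $U_J$ a *tower*. Its blocks are those of all scales. Each vertex is the root of at most one block, and blocks of equal scale are edge-disjoint. Counting vertices gives

$$|U_{j+1}|\le(1+\Gamma_j|U_j|)^t. \tag{1}$$

All leaves have equal depth and all internal vertices branch, so the depth is at most $\log|U_J|$.

**Observation 2.** Choose one block in every fan. The root paths that enter only chosen blocks form a subtree with Strahler number $t^J$. Indeed, $U_0$ contributes one level of a skeleton, and each further scale stacks $t$ skeletons.

## 3 Transformer Decoder and CoT

**Unique Hard Attention.** An *$(L,H,c)$-decoder* has $L$ layers with $H$ heads each. Its prompt consists of the input tokens, at most $n^c$ fixed padding tokens, and a start token, which may contain the root's adjacency row. Each head scores every visible token as a function of the two positions and their current vectors. It selects the highest score, breaking ties by position. A token's next vector is a function of its own vector and the selected ones. In each CoT step, the final vector of the last token determines a new token, which is appended.

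All these functions are arbitrary and may depend on $n$. Dimension and precision are unrestricted, and generated tokens may be real vectors. The model therefore includes the decoders of Dutta et al., with their bilinear maps.

**Soft Attention.** A *soft decoder* is one whose vocabulary has polynomial size and whose next-token map has constant-depth threshold circuits of polynomial size. Constant-depth softmax Transformers with logarithmic precision have this property (Merrill and Sabharwal, 2023). All circuit classes in this paper are nonuniform.

**Definition (Guarantee).** Let $g$ be nondecreasing, and possibly dependent on $n$. An estimator has *guarantee $g$* if on every $n$-vertex tree $G$ it outputs $k\ge0$ with $k\le\mathsf{st}(G)\le g(k)$. It has *ratio $\rho$* if it has guarantee $g(k)=\rho\,(k+1)$.

## 4 Main Results

### 4.1 Results on Hard Attention

**Theorem 2.** *Fix $L,H,c$, a real $a>0$, and $0<\beta<a/(1+a)$. There are $\gamma>0$ and, for each large $n$, a random pair $(G_0,G_1)$ of $n$-vertex trees with the following property. For every $(L,H,c)$-decoder and either representation, with probability $1-o(1)$,*

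$$\mathsf{st}(G_0)\le(\log\log n)^{2+a},\qquad \mathsf{st}(G_1)\ge(\log n)^{\beta},$$

*and the first $\lfloor n/2^{(\log n)^{1-\gamma}}\rfloor$ generated tokens are identical on $G_0$ and $G_1$.*

*Proof Sketch.* We define a subtree of a tower in $r=O(\log\log n)$ stages. At each stage, most blocks are decoys that admit a single path. A few are transparent: they admit everything, provided their root survived the preceding stage. One bit starts the process.

If the bit is $1$, the transparent blocks give Strahler number $t^J$. If it is $0$, each stage adds at most $tJ+1$. The hierarchy of scales is what keeps the decoys from creating a large skeleton themselves.

A stage lets decoys imitate any pattern except where it branches, and passing to the branchings halves the number of leaves. After about $\log w$ stages, decoys can thus imitate every pattern with $w$ leaves. This gives a switching lemma, which we apply once per layer and once to all possible chains. A short chain is then determined by few of the $n^{1-o(1)}$ towers in the input (Appendix C). ∎

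The pair does not depend on the decoder. Fixing the random seed therefore extends the bound to decoders that sample their tokens.

**Theorem 3.** *For some constants $L,H,c$, an $(L,H,c)$-decoder reading the path representation outputs, as its first token, a number $k$ with $k\le\mathsf{st}(G)<(k+1)2^{k+1}$.*

*Proof Sketch.* A skeleton of depth $k2^k$ contains $k$ consecutive levels across which subtree sizes shrink only a little. These levels are visible on a short arithmetic progression of times along the Dyck path. All candidates can be tested in parallel (Appendix D). ∎

**Corollary 4.** *Fix $0<\varepsilon<1/2$, and consider hard-attention decoders with constantly many layers and heads and polynomial padding. On the path representation, ratio $O(\log n/\log\log n)$ takes one step. On either representation, ratio $(\log n)^{1-\varepsilon}$ requires $n^{1-o(1)}$ steps, and so does guarantee $2^{k^{1/2-\varepsilon}}+O(1)$.*

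*Proof.* Since $\mathsf{st}\le\log n$, Theorem 3 gives ratio $\max_k\min\{2^{k+1},\log n/(k+1)\}=O(\log n/\log\log n)$. An estimator with equal outputs on $G_0$ and $G_1$ must satisfy $\mathsf{st}(G_1)\le g(\mathsf{st}(G_0))$. For the stated ratio, Theorem 2 contradicts this when $a$ is large and $\beta>1-\varepsilon$. For the stated guarantee, it does so when $(2+a)(1/2-\varepsilon)<1$. ∎

### 4.2 Results on Soft Attention

Let $\mathsf{qTC}^0$ denote constant-depth threshold circuits of size $2^{(\log n)^{O(1)}}$.

**Theorem 5.** *Suppose $\mathsf{NC}^1\not\subseteq\mathsf{qTC}^0$, and fix $0<\varepsilon<1/4$. In either representation, no $\mathsf{qTC}^0$ family distinguishes $\mathsf{st}\le(\log n)^\varepsilon$ from $\mathsf{st}\ge(\log n)^{1/2-\varepsilon}$. Neither does any soft decoder with polylogarithmically many CoT steps. In particular, such decoders have no polynomial guarantee.*

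*Proof Sketch.* We read a tower as an interactive proof that a formula is true. A fan offers the prover's messages, and the leaves of a block are the verifier's challenges. In the usual protocol, one lucky challenge frees the prover from a false claim. Our verifier never discards a claim, so on a false formula the prover must be lucky in almost every round. A block has few lucky leaves, so a lucky round adds little to the Strahler number (Appendix E). ∎

**Theorem 6.** *For every constant $\rho<6/5$, estimating $\mathsf{st}$ with ratio $\rho$ is $\mathsf{NC}^1$-hard under $\mathsf{AC}^0$ reductions, in either representation.*

*Proof Sketch.* We unfold the evaluation game of a formula, allowing the refuter to take moves back. On a false formula, a skeleton must exclude the refuter's best move in nearly half of the rounds, and it loses a level each time (Appendix F). ∎

## 5 Conclusion

The traversal of Dutta et al. is optimal for hard attention up to a factor $n^{o(1)}$, even against decoders that may err by a factor $(\log n)^{1-\varepsilon}$. Accuracy therefore does not improve gradually with the length of the chain. A budget of $n^{0.99}$ steps gives essentially the ratio available from one padded forward pass, while $2n-1$ steps give the exact value. It remains open where the threshold lies between the guarantees $2^{k^{1/2-\varepsilon}}$ and $2^{O(k)}$.

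## Limitations

Theorem 2 gives $n^{1-o(1)}$ steps rather than $\Omega(n)$, and its gap opens only for extremely large $n$. Theorem 3 uses padding and the heights of the path. Theorem 5 is conditional, has exponent $1/2$ rather than $1$, and excludes only polylogarithmic chains. We do not treat the width of a tree.

## A Related Works

Restriction arguments for hard attention begin with Hahn (2020). Our descriptions of tokens are the normal form of Hao, Angluin and Frank (2022). Simulating circuits on padding tokens is standard; see London and Kanade (2025).

Lemma 8 descends from the switching lemma of Håstad (1986), and its proof uses the encoding method of Razborov (1995). Hiding a correct prover message among decoys is in the spirit of Aiello, Goldwasser and Håstad (1990). Substituting variables for variables follows the random projections of Rossman, Servedio and Tan (2015) and Chen et al. (2016). The new difficulty here is that decoys contribute to the very quantity being hidden.

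Theorem 5 uses the algebraic method of Lund et al. (1992) and Shamir (1992), with the linearization of Shen (1992). Deriving inapproximability from proof systems is due to Feige et al. (1996). Theorem 6 adapts the rewinding idea behind the resilient formulas of Kalai, Lewko and Rao (2012). For another tree parameter, edge ranking, Giliberti, Hajiaghayi and Yun (2026) obtain constant additive gaps through a rooted product of trees.

## B Proof of Lemma 1

We may assume that $b$ is an integer. We show by induction that $\mathsf{st}(S_v)\le\mathsf{st}(P_v)+b+1$ for $v\in P$.

Put $p=\mathsf{st}(P_v)$. At most one child $u\in P$ has $\mathsf{st}(P_u)=p$, and that child has $\mathsf{st}(S_u)\le p+b+1$. Every other child, inside or outside $P$, has $\mathsf{st}(S_u)\le p+b$. Hence $\mathsf{st}(S_v)\le p+b+1$. ∎

## C The Hard-Attention Lower Bound

### C.1 Staged subtrees

Let $W$ consist of a root whose children are the roots of $q$ copies of $U_J$ and some additional leaves. A *gate* is a pair $g=(i,B)$ of a stage $i\in\{1,\dots,r\}$ and a block $B$. A *setting* $\tau$ gives each gate a state, which is either $*$ or a vertex of $B$.

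Given $\tau$ and bits $z=(z_v)_{v\in W}$, put $X_{r+1}(v)=z_v$. For $i=r,\dots,1$, define:

- A gate $(i,B)$ in state $*$ outputs $X_{i+1}(\mathrm{root}(B))$ on every edge of $B$. We call this value its *source*.
- A gate $(i,B)$ in state $y$ outputs $1$ on the edges between $\mathrm{root}(B)$ and $y$, and $0$ on the other edges of $B$.
- $X_i(v)$ is the conjunction of all outputs of stage-$i$ gates on edges of the root path of $v$.

For $i\le r$, the set $S_i=\{v:X_i(v)=1\}$ is a subtree containing the root.

**Lemma 7.** *If $z=0$, then $\mathsf{st}(S_1)\le r(tJ+1)$. If $z=1$ throughout some tower, and every fan has a block whose gates are all in state $*$, then $\mathsf{st}(S_1)\ge t^J$.*

*Proof.* For the second claim, choose such a block in every fan of the tower. By downward induction on $i$, the subtree of Observation 2 lies in every $S_i$.

For the first claim, let $u$ be a vertex of a tower with $X_{i+1}(u)=0$ and $X_i(u)=1$. Then $X_{i+1}$ vanishes below $u$. So $S_i$ does not branch inside any block rooted at or below $u$.

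Consequently, a branching vertex of $(S_i)_u$ is the root of a fan, say of scale $j$. The copy of $U_{j+1}$ containing this fan is either the whole tower or a block rooted strictly above $u$. In the latter case it contains the edge entering $u$. Thus there is at most one such copy for each $j$, and a downward path passes through at most $t$ of its scale-$j$ fans. Hence $\mathsf{st}((S_i)_u)\le tJ$.

We now show that every tower vertex $u\in S_1$ with $X_{i+1}(u)=0$ satisfies

$$\mathsf{st}((S_1)_u)\le i(tJ+1)-1.$$

For $i=0$ this is vacuous. For $i\ge1$, if $X_i(u)=0$, use the induction hypothesis. Otherwise apply Lemma 1 with $P=(S_i\cap S_1)_u$. The induction hypothesis covers the subtrees outside $P$, since their roots have $X_i=0$.

Take $i=r$ at the root of each tower. The root of $W$ adds at most one. ∎

### C.2 A switching lemma

For a parameter $M$, choose the states of the gates independently. For a gate $(i,B)$, give $*$ probability $1/(1+M|B|)$ and give each vertex probability $M/(1+M|B|)$. Suppose that root paths in $W$ have at most $h$ vertices.

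**Lemma 8.** *Consider a system with $\ell$ stages. Let $w<2^\ell$ and $M\ge16wh\ell$, and let $f$ be a DNF or CNF of width $w$ in the variables $X_1(v)$. For each integer $s\ge1$, with probability at least $1-2^{-s}$ over $\tau$, the resulting function of $z$ has a decision tree of depth less than $s$.*

*Proof.* By complementation, assume $f$ is a DNF. Fix an order of its terms.

**Partial evaluation.** For a partial assignment $\alpha$ of $z$, evaluate the system in $\{0,1,?\}$. A conjunction is $0$ if some argument is $0$, is $1$ if all arguments are $1$, and is $?$ otherwise. A gate is *open* if its state is $*$ and its source is $?$. To *close* it is to replace its state by a vertex. A gate $(i,B)$ is *relevant* to a term $C$ if $\mathrm{root}(B)$ is an ancestor of a vertex named in $C$. Induction over the stages gives three facts.

1. Extending $\alpha$ or closing open gates preserves all values in $\{0,1\}$.
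2. The value of $C$ depends only on $\alpha$ and the states of its relevant gates.
3. If a relevant gate is open, then a relevant gate of stage $\ell$ is open. If no relevant gate is open, the value of $C$ is determined.

A *closure* of $C$ at $(\tau,\alpha)$ closes some relevant open gates, including all those of stage $\ell$, so that $C$ evaluates to $1$.

**Claim A.** *If some total assignment $z\supseteq\alpha$ satisfies $C$ under $\tau$, then $C$ has a closure.*

Let $R_1$ be the union of the root paths of the vertices occurring positively in $C$. For $i=1,\dots,\ell$, start with $R_{i+1}$ empty and treat each relevant open gate $(i,B)$ as follows. The edges of $R_i$ in $B$ form a subtree at $\mathrm{root}(B)$.

- If this subtree is a downward path, possibly with no edges, close the gate with the endpoint of that path.
- Otherwise leave the gate alone, and add the root path of $\mathrm{root}(B)$ to $R_{i+1}$.

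The leaves of $R_{i+1}$ are pairwise incomparable, and each has at least two leaves of $R_i$ below it. So the number of leaves at least halves at every stage. Since $w<2^\ell$, the set $R_{\ell+1}$ is empty. Thus all relevant open gates of stage $\ell$ have been closed. Call the new setting $\tilde\tau$.

Under $(\tau,z)$ we have $X_i=1$ on $R_i$, by induction on $i$. Indeed, an open gate that was left alone outputs $1$ on an edge of $R_i$, so its source is $1$. It follows that a newly closed gate outputs $1$ only where it did under $(\tau,z)$. By monotonicity, every value under $(\tilde\tau,z)$ is at most its value under $(\tau,z)$. The negative literals of $C$ therefore remain true.

Next, $X_i=1$ on $R_i$ under $(\tilde\tau,z)$, by downward induction on $i$. Consider a stage-$i$ gate and an edge of $R_i$ in its block. There are three cases.

- If the gate was just closed, it outputs $1$ by construction.
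- If it was open and left alone, its root lies in $R_{i+1}$, so it outputs $1$.
- If it was not open, Fact 1 shows that it has the same output as under $(\tau,z)$, namely $1$.

So $C$ is true under $(\tilde\tau,z)$. By Facts 3 and 1, it is already true under $(\tilde\tau,\alpha)$. This proves Claim A.

**Claim B.** *If $C$ evaluates to $1$ after any set of open gates is closed, then $C$ has a closure.*

Undo the changes to irrelevant gates, using Fact 2. Then close the remaining relevant open gates of stage $\ell$ arbitrarily, using Fact 1.

**The decision tree.** Start with $\alpha$ empty and repeat the following. Find the first term that has a closure at $(\tau,\alpha)$. If there is none, output $0$, which is correct by Claim A. If that term has no relevant open gate, output $1$. Otherwise query the sources of its relevant open gates of stage $\ell$, and add the answers to $\alpha$. By Fact 3, at least one variable is queried, and afterwards no gate relevant to that term is open.

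**Encoding.** Suppose that some branch makes at least $s$ queries, and fix one. Let $C_1,\dots,C_m$ be the terms that cause its queries. Let $\sigma_p$ be a closure of $C_p$ at the assignment $\alpha_{p-1}$ reached before that term is treated. These closures change disjoint sets of gates. They change $e\ge s$ gates in total, because every queried variable is the source of a changed gate. Apply all of them to obtain $\tau'$. Then $\Pr[\tau']=M^e\Pr[\tau]$.

List the changed gates, closure by closure. For each gate record:

- a literal of $C_p$ that makes it relevant;
- the depth of its root, and its stage;
- the answer given for its source, if its stage is $\ell$;
- whether it is the last gate of $\sigma_p$.

There are at most $(4wh\ell)^e$ such lists.

We recover $\tau$ from $\tau'$ and the list. Suppose we know $\alpha_{p-1}$ and have undone $\sigma_1,\dots,\sigma_{p-1}$. The term $C_p$ now evaluates to $1$, since later closures change no gate relevant to it. No earlier term evaluates to $1$. For all remaining changes close gates that are open at $(\tau,\alpha_{p-1})$, so Claim B would give that term a closure. We can therefore identify $C_p$. The list then identifies the gates of $\sigma_p$, which we reset to $*$, and it gives $\alpha_p$.

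The encoding is thus injective, and the probability of a long branch is at most

$$\sum_{e\ge s}(4wh\ell/M)^e\le\sum_{e\ge s}4^{-e}\le2^{-s}.\qquad∎$$

### C.3 Proof of Theorem 2

**Descriptions.** The layer-$0$ *description* of a prompt token is its content. Its layer-$l$ description consists of its layer-$(l-1)$ description and, for each head, the selected position and that position's layer-$(l-1)$ description. This determines the token's vectors up to layer $l$.

Suppose each token has at most $2n$ possible contents. Then there are at most $n^{c'}$ pairs of a token and a description, where $c'\ge1$ depends only on $L,H,c$. A *description event* asserts that a given token has a given description.

A realizable layer-$l$ event holds exactly when the recorded layer-$(l-1)$ events hold and no visible token has a description that beats a recorded selection. It is therefore a conjunction of layer-$(l-1)$ events and their negations.

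**Parameters.** Choose $\delta\in(0,1)$ with $(1-\delta)a/(1+a)>\beta$, and put $\gamma=\delta/2$. Set

$$h=\lceil\log n\rceil,\quad w=\lceil(c'+1)\log n\rceil,\quad \ell=\lfloor\log w\rfloor+1,\quad M=16wh\ell,$$

$$r=1+(L+1)\ell,\quad t=\lceil(\log\log n)^a\rceil,\quad \Gamma_j=(M|U_j|)^{r+1}.$$

Let $J$ be the largest integer with $(2tr)^J\le(\log n)^{1-\delta}$. Since $r=\Theta(\log\log n)$ and $J=o(\log\log n)$, for large $n$ we have

$$t^J=(\log n)^{(1-\delta)a/(1+a)+o(1)}\ge(\log n)^\beta,\qquad r(tJ+1)+1\le(\log\log n)^{2+a}.$$

Put $\lambda_j=\log(M|U_j|)$. By (1), $\lambda_{j+1}\le(t(r+2)+1)\lambda_j\le2tr\lambda_j$. Hence $\log|U_J|=O((\log n)^{1-\delta}\log\log n)$, and root paths have at most $h$ vertices. Take $q=\lfloor(n-1)/|U_J|\rfloor$, and add leaves so that $|W|=n$. With $T=\lfloor n/2^{(\log n)^{1-\gamma}}\rfloor$, we have $T\log n=o(q)$.

**The two trees.** Draw $\tau$, and independently choose a uniformly random tower. Let $G_0$ be $G(S_1)$ for $z=0$. Let $G_1$ be $G(S_1)$ when $z$ is the indicator of the chosen tower.

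Write $x=M|U_j|$, so that $x\ge3M\ge r$. A fan of scale $j$ has no block with all states $*$ with probability at most

$$\exp\bigl(-x^{r+1}/(1+x)^r\bigr)\le e^{-x/3}\le n^{-2}.$$

There are at most $n$ fans. Lemma 7 and Observation 1 now give both Strahler bounds with probability $1-o(1)$.

**The prompt.** Fix the states of stage $1$. By Observation 1, each prompt token is now a function of at most $h$ variables $X_2(v)$, all on one root path. It has at most $2^h\le2n$ possible contents, and its layer-$0$ events have decision trees of depth at most $w$.

Divide the remaining stages into $L+1$ consecutive groups of $\ell$, and reveal the groups in order. Suppose the layer-$(l-1)$ events have decision trees of depth at most $w$ in the current variables. Then the layer-$l$ events are CNFs of width $w$. Apply Lemma 8 to the next group with $s=w$. Except with probability $n^{c'}2^{-w}\le1/n$, all these events have decision trees of depth at most $w$ in the next variables. After $L$ groups, this holds for all layer-$L$ events.

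**The chain.** A *transcript* records the layer-$L$ description of the start token. It also records every position selected by a head of a generated token during the first $T$ steps. If that position lies in the prompt, its layer-$L$ description is recorded too. There are $2^{O(T\log n)}$ transcripts, and each determines the generated tokens.

An input produces a given realizable transcript exactly when the recorded descriptions hold and no prompt token has a description that beats a recorded selection. This follows by induction over steps and layers. So each transcript event is again a CNF of width $w$.

Apply Lemma 8 to the last group, with $s=O(T\log n)$ large enough for a union bound over all transcripts. With probability $1-o(1)$, every transcript event has a decision tree of depth less than $s$ in $z$.

Take the transcript produced by $z=0$. On that input, its decision tree reads variables from fewer than $s=o(q)$ towers. With probability $1-o(1)$, the chosen tower is not among them. In that case $G_1$ produces the same transcript as $G_0$. ∎

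## D Proof of Theorem 3

At time $x\in\{0,\dots,2n-2\}$, the traversal visits a vertex whose depth is the height $s_x$. The minimum height between two times is the depth of the lowest common ancestor of the two vertices visited. The subtree of $v$ occupies an interval of times, and we let $\lambda(v)<2n$ be the number of times in it.

Take increasing times indexed lexicographically by $\{0,1\}^k$. For $|\alpha|\le k$, let $\mu_\alpha$ be the minimum height between the first and last of these times whose index begins with $\alpha$. Call the tuple a *certificate* if $\mu_\alpha<\min(\mu_{\alpha0},\mu_{\alpha1})$ whenever $|\alpha|<k$. The corresponding lowest common ancestors then form a skeleton of depth $k$. Conversely, choosing one time in the subtree of each bottom vertex of a skeleton gives a certificate.

For each $k\ge1$ with $2^k\le\log n$, put $R=(2n)^{2^{-k}}\ge2$. Test $k$ asks whether some certificate lies in an arithmetic progression with at most $R+1$ terms. There are at most $(2n)^2(R+1)^{2^k}\le(2n)^4$ candidates. Each is checked by comparing minima of heights over fixed intervals, so the test is in $\mathsf{AC}^0$. Passing it implies $\mathsf{st}\ge k$.

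Conversely, suppose $\mathsf{st}\ge k2^k$, which forces $2^k\le\log n$. Start at the top of a skeleton of that depth. If a skeleton vertex $u$ that is $k$ levels below the current vertex $v$ has $\lambda(u)<\lambda(v)/R$, move to $u$. This cannot happen $2^k$ times, since $\lambda$ would fall below $1$.

So for some $v$, the least value $\theta$ of $\lambda$ among those $2^k$ vertices is at least $\lambda(v)/R$. Each of their intervals contains a multiple of $\theta$, and the interval of $v$ contains at most $R+1$ multiples of $\theta$. Thus test $k$ passes.

Output the largest passing $k$, or $0$ if there is none. Then $k\le\mathsf{st}<(k+1)2^{k+1}$.

To implement this circuit, write it with OR and NOT gates, and give each input bit and each gate a padding token, in topological order. One layer copies the input bits. Each further layer evaluates one level. An OR token attends to one of its inputs holding $1$, if there is one, and a NOT token attends to its only input. In the last layer, the start token selects the largest passing test. ∎

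## E Proof of Theorem 5

Every function in $\mathsf{NC}^1$ is a projection of the complete binary NAND formula of logarithmic depth. We reduce from evaluating this formula, of depth $m$, on an input $y\in\{0,1\}^{2^m}$.

**Polynomials.** Let $V_d(x_1,\dots,x_d)$ be the multilinear polynomial over $\mathbb F_2$ that gives the values of the gates at depth $d$. To obtain $V_d$ from $V_{d+1}$, first form $1+V_{d+1}(x,0)V_{d+1}(x,1)$. Then, for $p=1,\dots,d$, apply

$$g\mapsto(1+x_p)\,g|_{x_p=0}+x_p\,g|_{x_p=1}.$$

List all these polynomials, regarded as having $m$ variables, in the order $f_0=V_0,\dots,f_r=V_m$. Then $r\le m^2$, and each polynomial has degree at most $2m$. Over any field of characteristic two,

$$f_i(x)=\Phi_i\bigl(x,f_{i+1}(x'),f_{i+1}(x'')\bigr). \tag{2}$$

Here $x'$ and $x''$ are obtained from $x$ by setting one coordinate to $0$ and to $1$. Neither that coordinate nor $\Phi_i$ depends on $y$. The constant $f_0$ is the value of the formula.

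**The subtree.** Fix a constant $J$, and put $t=m^J$ and $D=4mt$. Let $\mathbb K_j$ be the smallest field of characteristic two with at least $2t|U_j|$ elements. Label the leaves of $U_j$ with distinct elements of $\mathbb K_j$. Index the blocks of a scale-$j$ fan by the tuples $(P_0,\dots,P_{r-1})$ of univariate polynomials of degree at most $D$ over $\mathbb K_j$. Thus $\Gamma_j=|\mathbb K_j|^{r(D+1)}$.

We define subtrees $A_j\subseteq U_j$, starting with $A_0=U_0$. A root-to-leaf path of $U_{j+1}$ consists of $t$ rounds. Each round chooses a tuple $(P_i)$ and then a leaf $\xi$ of the corresponding block.

A *stage-$i$ claim* is an equation $f_i(x)=b$. Initially the only claim is $f_0(0)=1$, and claims are never discarded. In each round, do the following for every stage $i<r$ that has claims at the start of the round.

1. The at most $t$ claims of this stage give at most $2t$ points $x',x''$. Interpolate a curve $\kappa_i$ of degree less than $2t$ through them, at fixed distinct parameters.
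2. Check (2) for each of these claims. Use its claimed value on the left, and the values of $P_i$ at the corresponding parameters in place of $f_{i+1}$.
3. Add the claim $f_{i+1}(\kappa_i(\xi))=P_i(\xi)$.

A leaf of $U_{j+1}$ is *accepted* if all its challenges $\xi$ lie in $A_j$, all checks pass, and all its stage-$r$ claims are true. Let $A_{j+1}$ consist of the root and the root paths of the accepted leaves.

**True formulas.** In each fan choose $P_i=f_{i+1}\circ\kappa_i$ for every stage with claims. These polynomials have degree at most $D$. All claims stay true and all checks pass. Observation 2 gives $\mathsf{st}(A_J)\ge t^J=m^{J^2}$.

**False formulas.** Write $a_j=\mathsf{st}(A_j)$. Let $u\in A_{j+1}$ be a vertex between rounds, with $e$ rounds remaining and a false claim at stage $i$. Necessarily $i<r$. We show that

$$\mathsf{st}((A_{j+1})_u)\le e(\log D+2)+(r-i)(a_j+1). \tag{3}$$

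This is clear for $e=0$. For $e\ge1$, put $b=(e-1)(\log D+2)+(r-i)(a_j+1)$. Consider a block of the fan at $u$ that meets $A_{j+1}$. Its checks pass although a stage-$i$ claim is false, so $P_i\ne f_{i+1}\circ\kappa_i$. These polynomials agree on at most $D$ leaves of the block, which we call *lucky*. Every other leaf creates a false claim at stage $i+1$.

By induction, the lucky leaves in $A_{j+1}$ carry subtrees of value at most $b$. The other leaves in $A_{j+1}$ carry subtrees of value at most $b-a_j-1$.

Let $P$ consist of the root of the block and the paths to its lucky leaves in $A_{j+1}$. Then $\mathsf{st}(P)\le\log D$. Every subtree hanging off $P$ has value at most $b$. This is immediate below a lucky leaf. Any other such subtree meets only unlucky leaves, and the bound follows from Lemma 1 applied to its part inside the block, which has value at most $a_j$.

A second application of Lemma 1 bounds the value at the root of the block by $b+\log D+1$. The fan adds at most one, which proves (3).

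The initial claim is false, so $a_{j+1}\le t(\log D+2)+r(a_j+1)$. Since $a_0=1$, for large $m$,

$$a_J+1\le(3r)^Jt(\log D+2)+1\le m^{4J}.$$

**Size and complexity.** Put $\lambda_j=\log(4t|U_j|)\ge\log|\mathbb K_j|$. By (1), $\lambda_{j+1}\le7t^2m^3\lambda_j$. So for large $m$ we have $|U_J|\le n$, where $\log n=m^{2J^2+4J}$.

Add leaves at the root of $U_J$ to reach $n$ vertices, and output $G(A_J)$. Its Strahler number is at least $(\log n)^{J/(2J+4)}$ for a true formula, and at most $(\log n)^{2/J}$ for a false one. A large constant $J$ gives the stated gap.

For a fixed leaf, only the truth of the stage-$r$ claims depends on $y$. Each such claim is a system of $\mathbb F_2$-linear equations in $y$. Membership of a vertex in $A_J$ is therefore an OR of ANDs of parities. By Observation 1, the tokens of $G(A_J)$ are computable by constant-depth threshold circuits of size $n^{O(1)}$, which is quasipolynomial in $2^m$. A $\mathsf{qTC}^0$ distinguisher would thus give $\mathsf{NC}^1\subseteq\mathsf{qTC}^0$.

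Finally, a soft decoder with polylogarithmically many steps has quasipolynomially many possible chains. Checking every step of every chain in parallel simulates it in $\mathsf{qTC}^0$. A polynomial guarantee would solve the gap problem for small enough $\varepsilon$. ∎

## F Proof of Theorem 6

Write an $\mathsf{NC}^1$ formula as a complete binary formula with $d$ alternating pairs of OR and AND levels, where $d$ is logarithmic in the input length. Call the OR gates and the literals *positions*, and measure depth in pairs of levels. Continue this structure below each literal, with all further positions having the value of that literal.

One round from a position $p$ is the following tree. Its root has four children, two for each AND gate under $p$. Each child carries a complete binary tree of depth two. Two of these four leaves move to the two positions under the AND gate. The other two move to the parent position of $p$, or stay at $p$ if it is the top position.

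Let $W$ be the unfolding of $R$ rounds from the top position, so $|W|=2^{O(R)}$. Accept a leaf unless its position is at or below a false literal. Let $S$ consist of the root and the root paths of the accepted leaves. For $R=O(d)$, the tree $G(S)$ is computable in $\mathsf{AC}^0$.

If the formula is true, always use both copies of a true AND gate. The current position and all its ancestors stay true, so $\mathsf{st}(S)\ge3R$.

Now suppose it is false. Let $f(p)$ be the depth at which the initial run of false positions on the path to $p$ ends, and put $\varphi(p)=2f(p)-\mathrm{depth}(p)$. Since $\varphi\le f$, a leaf with $\varphi\ge d$ is rejected.

Every move lowers $\varphi$ by at most one. Under each AND gate, some move raises it by one. Namely, move to a false child if the whole path to $p$ is false, and move to the parent otherwise.

We claim that a vertex of $S$ at position $p$, with $e$ rounds remaining, has value at most

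$$b=3e-\tfrac12\bigl(e+\varphi(p)-d\bigr).$$

For $e=0$, acceptance gives $b>0$. For $e\ge1$, induction bounds the four ends of each depth-two tree by $\lfloor b\rfloor-2$. One of them is absent or bounded by $\lfloor b\rfloor-3$. That tree therefore has value at most $\lfloor b\rfloor-1$, and the root of the round adds at most one. This proves the claim.

At the top position $\varphi=0$, so a false formula gives $\mathsf{st}(G(S))\le5R/2+d/2+1$. Taking $R$ to be a large constant multiple of $d$ makes the ratio between the two cases arbitrarily close to $6/5$. ∎
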